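# The Margin of InfoBoost Can Be Exponentially Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** InfoBoost fits linear threshold functions with large biases quickly. We show that this guarantee cannot be extended from the training error to the margin. For every fixed $r$-of-$k$ target with $1\le r\le k/2$, there are arbitrarily large samples, of size $m$, on which unsmoothed InfoBoost always selects the best literal, has finite coefficients, and eventually keeps a margin of at most $2^{-\Omega(m)}$. Conversely, every run with finite coefficients and a constant edge eventually keeps a margin of at least $2^{-O(m)}$. If the coefficients are smoothed with a small parameter $\xi$, the worst-case limiting margin for such a target is $\Theta(1/\log(1/\xi))$ under the usual selection rule.

## 1 Introduction

A boosting algorithm is usually judged by how quickly it fits the sample and by the margin of its final vote. The margin matters because it gives generalization bounds that do not depend on the number of rounds [9]. The limiting margin of AdaBoost [3] is at least half of the best possible one [9, 7]. Rudin, Daubechies and Schapire [8] constructed cycles on which AdaBoost misses the optimum, necessarily by a factor of at most two. Other step sizes close this gap [7, 11], and the trade-off between the margin and the number of hypotheses is well understood [4].

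Weak hypotheses whose two kinds of error are unequal call for a different treatment; see [2] for a characterization of boostable cost-sensitive guarantees. InfoBoost [1], a special case of the confidence-rated boosting of Schapire and Singer [10], gives separate coefficients to the positive and negative predictions of each hypothesis. It matches greedy covering on one-sided hypotheses [6]. Hatano [5] extended this analysis to nearly one-sided hypotheses. For a linear threshold function with margin $\rho$ and bias $1-\delta$, he obtained training error $\varepsilon$ in $O((\delta/\rho^2)\log(1/\varepsilon))$ rounds.

That bound concerns the training error only. The target has margin $\rho$, and a step of InfoBoost decreases the exponential loss at least as much as the corresponding step of AdaBoost. One might therefore hope to add that the output has margin $\Omega(\rho)$, or at least some positive function of $\rho$ and $\delta$.

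In this paper we show that no such addition is possible, and we determine how small the margin can be.

- For fixed $1\le r\le k/2$, we construct samples of size $m$, labeled by an $r$-of-$k$ function, on which the margin falls to $2^{-\Omega(m)}$ and never recovers (Theorem 2). The target can be $x_1\vee x_2$. The run starts from the uniform distribution, selects the unique best variable in every round, and has finite coefficients.
- This is tight up to the constant in the exponent. Finite coefficients and a constant edge guarantee a margin of $2^{-O(m)}$ after $O(\log m)$ rounds (Theorem 1).
- Schapire and Singer [10] warned against large coefficients and proposed smoothing them with a parameter of order $1/m$. For the same targets, and with their selection rule, the worst-case limiting margin is then $\Theta(1/\log m)$ (Theorem 3).

The idea of forcing a periodic sequence of weak hypotheses comes from [8]. In our main example the coefficients are not periodic: they grow geometrically, because the selected hypotheses come ever closer to being one-sided. To our knowledge, no comparable bounds on the margin of InfoBoost were known. The constants in the constructions are very large and have not been optimized.

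## 2 Preliminaries

Let $S=\{(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_m,y_m)\}$ be a multiset of examples from $\{-1,+1\}^N\times\{-1,+1\}$. The weak hypotheses are the literals. As in [5], $LTF_N(\rho,\delta)$ consists of the functions $\mathrm{sign}(\boldsymbol\alpha\cdot\boldsymbol x+1-\delta)$ with $\|\boldsymbol\alpha\|_1=1$ and $|\boldsymbol\alpha\cdot\boldsymbol x+1-\delta|\ge\rho$ on the whole cube.

The *$r$-of-$k$ function* is positive when at least $r$ of the first $k$ variables equal $+1$. For $1\le r\le k/2$ it belongs to $LTF_N(1/k,(2r-1)/k)$.

> **InfoBoost**
>
> 1. Let $F_0=0$.
> 2. For $t=1,\dots,T$:
>    - (a) Let $D_t(i)\propto e^{-y_iF_{t-1}(\boldsymbol x_i)}$, and select a literal $h_t$.
>    - (b) For each of the two *cells* $\{h_t=+1\}$ and $\{h_t=-1\}$, let $W_+$ and $W_-$ be the $D_t$-weights of its positive and negative examples. On this cell put $F_t=F_{t-1}+\frac12\ln(W_+/W_-)$.
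> 3. Output $F_T$.

**Figure 1:** InfoBoost.

A run is *finite* if every cell it uses contains both labels. Its output then has the form $F_T(\boldsymbol x)=\boldsymbol w\cdot\boldsymbol x+w_0$.

**Definition 1.** The *margin* of $F_T$ is $\mathrm{mg}(F_T)=\min_i y_iF_T(\boldsymbol x_i)/\|\boldsymbol w\|_1$.

Here $\boldsymbol w$ is taken after all cancellations between rounds. Our bounds also hold, with the same proofs, if the denominator includes $|w_0|$ or is summed round by round.

For a literal, let $Z$ be the sum of $2\sqrt{W_+W_-}$ over its two cells. The *$Z$ rule* of [10] selects a literal with the smallest $Z$. The *error rule* selects one with the smallest weighted error. A literal and its negation give the same update, so we always take the one with the smaller error.

Let $Z_t$ be the value of $Z$ for $h_t$, and put $G=-\sum_{t\le T}\ln Z_t$. We use the following facts about finite runs [10, 1].

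- For $t\ge2$ the distribution $D_t$ is *balanced*: each label has weight $1/2$.
- We have $\frac1m\sum_ie^{-y_iF_T(\boldsymbol x_i)}=e^{-G}$, and hence
$$\min_i y_iF_T(\boldsymbol x_i)\ge G-\ln m. \tag{1}$$
- A literal with error at most $1/2-\gamma$ has $Z\le\sqrt{1-4\gamma^2}$.

The *share* of a set in a label is the fraction of that label's weight that lies in the set. Under a balanced distribution, a cell with shares $P$ and $Q$ in the two labels gives
$$\mathrm{err}=\frac{1-|P-Q|}2,\qquad Z=\sqrt{PQ}+\sqrt{(1-P)(1-Q)},\qquad 2\,\mathrm{err}\le Z\le2\sqrt{\mathrm{err}}. \tag{2}$$
Under an unbalanced distribution, this expression for $Z$ is multiplied by a factor common to all literals.

## 3 Our Analysis

We first bound the margin from below. A single coefficient can be very large, so we need an amortized bound on their sum.

**Lemma 1.** *Let $\Gamma\ge\kappa>0$. Suppose that $m$ numbers, initially in $[0,\kappa]$, stay nonnegative during a finite sequence of the following operations.*

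- *A move of size $s\ge0$ raises some numbers by $s$ and lowers some others by $s$. At least one raised number was at most $\kappa$. At least one number is lowered, and every lowered number was at least $2s$.*
- *A shift of size $s\ge0$ lowers all numbers by $s$.*

*If the shifts and the moves of size at most $4\kappa$ have total size at most $\Gamma$, then all moves together have size at most $10\cdot14^m\,\Gamma$.*

*Proof.* Let $U=2\cdot3^m\Gamma$. Call a move *small* if $s\le4\kappa$, *medium* if $4\kappa<s<U$, and *large* if $s\ge U$. Truncate the numbers at $U$, sort them as $d_1\le\dots\le d_m$, and put
$$\Phi_j=\sum_{l\le j}3^{-l}d_l\le U/2 .$$
Shifts and small moves decrease each $\Phi_j$ by at most $\Gamma/2$ in total.

*Medium moves.* Let $i\ge1$ be the number of entries below $s$. None of these is lowered, and one of them rises from at most $\kappa$ to at least $s$. All other entries stay at least $s$.

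Hence none of $d_1,\dots,d_i$ decreases, and their sum increases by at least $3s/4$. Each later $d_l$ decreases by at most $s$, and $\sum_{l>i}3^{-l}\le3^{-i}/2$. So no $\Phi_j$ decreases, and $\Phi_m$ increases by at least $3^{-m}s/4$.

*Large moves.* No truncated entry decreases, and an entry that was at most $\kappa$ becomes $U$. The new sorted entries therefore satisfy $d'_m=U$ and $d'_l\ge d_{l+1}-\kappa$ for $l<m$. Since $d_1\le\kappa$, this gives
$$\Phi'_m\ge2\Gamma,\qquad \Phi'_{j-1}\ge3\Phi_j-2\kappa\quad(2\le j\le m).$$
A potential that has reached $2\Gamma$ stays at least $3\Gamma/2$. By induction, $\Phi_{m+1-j}\ge2\Gamma$ just after the $j$-th large move. After $m$ large moves we would have $d_1>\kappa$ forever, which rules out any further move. So there are at most $m$ large moves.

*Summing up.* The change in $\Phi_m$ shows that the medium moves have total size at most $2\cdot3^m(U+\Gamma)\le8\cdot9^m\Gamma$.

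Let $A$ be $\kappa$ plus the total size of the moves made so far. Every number is at most $A$, so the next move has size at most $A/2$. Each large move thus multiplies $A$ by at most $3/2$. At the end,
$$A\le(3/2)^m(\kappa+\Gamma+8\cdot9^m\Gamma)\le10\cdot14^m\,\Gamma.\qquad\square$$

**Theorem 1.** *Consider a finite run of InfoBoost in which $h_t$ has error at most $1/2-\gamma$ for every $t\ge2$. For every $T\ge2\gamma^{-2}\ln m$,*
$$\mathrm{mg}(F_T)\ \ge\ \frac{\gamma^2}{180\,\ln(m/\gamma)}\;14^{-m}.$$

*Proof.* Apply Lemma 1 to the numbers $-\ln D_t(i)$, with $\kappa=\ln(m/\gamma)$. A round consists of one move for each cell, of size $s=\frac12|\ln(W_+/W_-)|$, followed by a shift of size $-\ln Z_t$. The move raises the examples with the heavier label of the cell and lowers the other examples in it.

We check the conditions. A lowered example exists because the run is finite, and its weight is at most $e^{-2s}$. For $t\ge2$ the distribution is balanced, so the heavier label of each cell has weight at least $\gamma$ there. Hence some raised example has weight at least $\gamma/m$. For $t=1$, every example has at least this weight.

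We can therefore take $\Gamma=G+8\kappa T$. Since $G\ge2\gamma^2(T-1)\ge\gamma^2T\ge2\ln m$, we have $\Gamma\le9\kappa G/\gamma^2$. By (1), the numerator of the margin is at least $G/2$. The denominator is at most the total size of the moves. $\square$

Theorem 1 applies to every finite run with a target in $LTF_N(\rho,\delta)$ under either rule. Indeed, a balanced $D$ has $\boldsymbol\alpha\cdot\mathbf E_D[y\boldsymbol x]\ge\rho$, so some literal has error at most $1/2-\rho/2$. We can take $\gamma=\rho/2$ for the error rule and, by (2), $\gamma=\rho^2/4$ for the $Z$ rule.

Table 1 combines this bound with the results of the next two sections.

| AdaBoost, with a constant hypothesis available [9, 7] | InfoBoost with smoothing $\xi\to0$ ($Z$ rule) | InfoBoost, finite runs (either rule) |
|:-:|:-:|:-:|
| $\Theta(1)$ | $\Theta(1/\log(1/\xi))$ | $2^{-\Theta(m)}$ |

**Table 1:** Worst-case limiting margin for a fixed $r$-of-$k$ target, $1\le r\le k/2$.

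## 4 Linear Threshold Functions Learned With Small Margins

**Theorem 2.** *There are absolute constants $C$ and $n_0$ with the following property. Let $1\le r\le k/2$, and let $n\ge n_0$ be divisible by $4$. There is a multiset of $m\le Ckn$ examples over $k+6n$ variables, labeled by the $r$-of-$k$ function, such that under either selection rule:*

1. *the best variable is unique in every round, and the run is finite;*
2. *$\mathrm{mg}(F_T)\le0.99^{\,n}$ for every $T\ge2n$, even if the bias $w_0$ is replaced by any other number.*

In the construction, groups of examples wait in a queue ordered by weight. Every two rounds, InfoBoost sends the heaviest group to the back. The size of this step is set by two very light *reservoirs*, and it grows by a constant factor each time. The smallest value of $yF_T(\boldsymbol x)$ thus reflects a step taken $n$ turns ago, while $\|\boldsymbol w\|_1$ reflects the latest step. An initial phase creates the queue from the uniform distribution.

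### 4.1 The sample

Put
$$\lambda=\frac{1+\sqrt{13}}4\approx1.151,\qquad \nu=\lambda-\tfrac12\approx0.651,\qquad \mu=\sqrt\lambda\approx1.073 .$$
Then $\lambda\nu=3/4$ and $\lambda^4<2$. Let $\eta=10^{-4}$, $R=10^{14}$ and $X=\ln n$. We choose a sufficiently large absolute constant $t_0$, and then a sufficiently large $n_0$.

**Types.** For $1\le t\le3n$, *group* $t$ consists of four types $(t,j)$, $j\in\mathbb Z_4$, where $(t,j)$ has label $(-1)^j$. Put $\sigma_t=(-1)^t$. Let $a_t$ be the two types of group $t$ with label $\sigma_t$, and let $b_t$ be the other two. There are also two reservoir types $e_+$ and $e_-$, with labels $+1$ and $-1$.

The multiplicities are:

- $nR^{t_0+1-t}$ for each type of a group $t\le t_0$;
- $1$ for each type of a later group;
- $\lceil n^{1-\eta}\rceil$ for $e_+$ and $\lceil n^{1-\nu\eta}\rceil$ for $e_-$.

Each unit of multiplicity contributes $k$ examples. Their first $k$ coordinates are the $k$ cyclic shifts of a string with $r$ entries $+1$ if the label is positive, and $r-1$ such entries otherwise. Thus $m=O(kn)$, and the labels agree with the target.

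As long as none of the first $k$ variables has been selected, each of them has shares $r/k$ and $(r-1)/k$. Its error under a balanced distribution is then at least $1/4$.

**Cells.** The other $6n$ variables are the $\pm1$ indicators of the sets of types
$$A_t=a_t\cup\{e_+,e_-\}\cup\{\text{riders of }A_t\},\qquad B_t=a_t\cup b_t\cup\{e_{-\sigma_t}\}\qquad(1\le t\le3n).$$
Every *rider* of $A_t$ will have the form $(t',\,t\bmod4)$ with $t'\ne t$. So all riders have label $\sigma_t$, and a cell contains at most one type from each group other than its own.

To specify the riders, define *planned steps* $\beta_s=\eta X\lambda^{s-1}/2$ for $s\ge1$, and *planned levels*
$$L_t=-(t_0+1-t)\ln R\quad(t\le t_0),\qquad L_t=X\mu^{t-t_0-1}\quad(t_0<t\le3n).$$

**Lemma 2.** *For $t_0+2\le t\le3n$ and $j\in\mathbb Z_4$ there is a set $J(t,j)$ of positive integers $s\equiv j\pmod4$ such that:*

1. *it contains every such $s$ with $\beta_s\le\eta L_t$, and no $s$ with $\beta_s>L_t$;*
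2. *$|X+\sum_{s\in J(t,j)}\beta_s-L_t|\le3\eta L_t$;*
3. *each of its elements is at most $t/2-3$.*

*Proof.* The numbers $\beta_s$ with $s\equiv j$ form a geometric sequence with ratio $\lambda^4<2$ and first term at most $\eta L_t$. Scan the terms in $(\eta L_t,L_t]$ in decreasing order. Take a term whenever the sum stays at most $L_t-X$.

After each term, the remaining deficit is smaller than that term. The final deficit is therefore below $2\eta L_t$. Now add all terms that are at most $\eta L_t$; their sum is at most $3\eta L_t$. This proves 1 and 2.

Finally, $\beta_s\le L_t$ implies $s\le1+\log_\lambda(2/\eta)+(t-t_0-1)/2$. This gives 3 when $t_0$ is large. $\square$

The type $(t,j)$ rides in $A_s$ in exactly the following cases:

- *positioning:* $t\ge t_0+2$ and $s\in J(t,j)$;
- *retirement:* $t\le2n$, $t<s\le3n$ and $s\equiv j\pmod 4$.

We will show that rounds $2t-1$ and $2t$, which we call *stage* $t$, select $A_t$ and $B_t$. For $t>3n$, group $t$ and the sets $a_t,b_t,A_t,B_t$ mean those with index $t-n$. Thus the first $2n$ groups are used once, and the last $n$ are used cyclically.

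**Levels.** While only these cells have been selected, write the current function as a constant plus $\sum_C\omega_C\mathbf 1_C$. The *level* of a type $z$ with label $y$ is
$$\ell(z)=\ln\frac n{\text{multiplicity of }z}+y\sum_C\omega_C\mathbf 1_C(z),$$
and its *mass* is $e^{-\ell(z)}$. Within one label, weights are proportional to masses. Initially, a group $t\le t_0$ is at level $L_t$, and all later groups are at level $X$.

Suppose that InfoBoost selects a cell with share $P$ in a label $\sigma$ and share $Q$ in the label $-\sigma$. By Figure 1, the levels in that cell rise for label $\sigma$, and fall for label $-\sigma$, by
$$\frac12\ln\frac P{1-P}-\frac12\ln\frac Q{1-Q}. \tag{3}$$
All other levels are unchanged.

Let $u_t$ and $v_t$ be the levels of $e_{-\sigma_t}$ and $e_{\sigma_t}$ before stage $t$. Then $(u_1,v_1)=\eta X(1,\nu)+o(1)$ as $n\to\infty$.

### 4.2 One stage

Put $M_t=|L_t|+|L_{t+1}|+|L_{t+2}|$. The numbers $L_t$ for $t>3n$ will be defined in Section 4.3. The constants in $O(\cdot)$ below are absolute and do not depend on $t_0$.

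**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ for which the following holds. Suppose that before stage $t$ none of the first $k$ variables has been selected, and that for some $\Delta\ge0$:*

- *(a) for $i=0,1,2$, the types of group $t+i$ have levels within $\Delta$ of $L_{t+i}$ and are not riders of $A_t$;*
- *(b) $L_{t+1}-L_t$ and $L_{t+2}-L_{t+1}$ are at least $10(\Delta+3)$;*
- *(c) in each label, the types outside these three groups have total mass at most $8e^{-L_{t+2}}$;*
- *(d) $M_t\le\varepsilon_0u_t$.*

*Then under either rule, the unique best variables in the next two rounds are $A_t$ and $B_t$, in this order. The riders of $A_t$ rise by $u_t/2+O(M_t)$, and the four types of group $t$ end at levels $u_t/4+O(M_t)$. Moreover,*
$$u_{t+1}=\tfrac12u_t+v_t+O(M_t),\qquad v_{t+1}=\tfrac34u_t+O(M_t). \tag{4}$$

*Proof.* Write $\sigma=\sigma_t$ and $E=\Delta+3$, so that $E\le M_t$. Conditions (a)–(c) give the following estimate, for $i=0,1,2$ and for each label.

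> (∗) Each type of group $t+i$ has mass at least $e^{-L_{t+i}-E}$. The total mass of the label, with groups $t,\dots,t+i-1$ omitted, is at most $e^{-L_{t+i}+E}$.

By (2), a cell with error at most $e^{-8E}$ is strictly better, under both rules, than a cell with error at least $e^{-2E}/2$. In round 1 the distribution is only $o(1)$-close to balanced. We will have $\Delta=0$ there, so this comparison is unaffected.

*Round $2t-1$.* By (∗) and (b), the share of $A_t$ is at least $1-e^{-8E}$ in the label $\sigma$ and at most $e^{-8E}$ in the other label. Its error is therefore at most $e^{-8E}$.

Each type of group $t$ has share at least $e^{-2E}$ in its label. The cell $B_t$ contains all four of these types. Each cell other than $A_t$ and $B_t$ contains at most one. In both cases, a positive and a negative type of group $t$ lie on the same side, so the error is at least $e^{-2E}/2$. The first $k$ variables also have at least this error. Hence $A_t$ is selected.

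In the label $\sigma$, the cell $A_t$ contains $a_t$ and misses group $t+1$. By (∗), the first logarithm in (3) is $O(M_t)$. In the label $-\sigma$, the cell contains only $e_{-\sigma}$, so the second logarithm is $-u_t+O(M_t)$. The step is thus $u_t/2+O(M_t)$.

The types of $a_t$ and $e_{-\sigma}$ now have levels $u_t/2+O(M_t)$. By (d), these levels exceed $L_{t+2}+10E$. No other mass has increased. So (∗) remains true for the label $-\sigma$. For the label $\sigma$ it remains true with $i=1,2$, even if $a_t$ is included in the totals.

*Round $2t$.* The label $-\sigma$ is now dominated by $b_t$, and the label $\sigma$ by $b_{t+1}$. Each of these four types has share at least $e^{-2E}$. A cell other than $B_t$ and $B_{t+1}$ misses a type of $b_t$ and a type of $b_{t+1}$. Its error is therefore at least $e^{-2E}/2$, as is the error of each of the first $k$ variables.

To compare the two remaining cells, define these shares:

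- in the label $\sigma$, let $p_0$ be the share of $a_t$, and let $p$ be the share outside $B_{t+1}$;
- in the label $-\sigma$, let $q_1$ be the share of $a_{t+1}$, and let $q_2$ be the share outside groups $t$ and $t+1$.

By (∗), both $p$ and $q_1+q_2$ are at most $e^{-8E}$, and
$$p\ge e^{L_{t+1}-L_{t+2}-2E},\qquad q_2\le e^{L_t-L_{t+2}+2E}\le p/100 .$$
The new level of $a_t$ also gives $p_0\le p/100$. Consequently $\mathrm{err}(B_t)\le e^{-8E}$, and
$$2\,\mathrm{err}(B_t)\le q_1+q_2+p_0<q_1+p=2\,\mathrm{err}(B_{t+1}),$$
$$Z(B_t)\le\sqrt{q_1}+\tfrac15\sqrt p<\sqrt{q_1(1-p)}+\sqrt{p(1-q_1)}=Z(B_{t+1}).$$
Hence $B_t$ is selected.

The log-odds of $B_t$ are $O(M_t)$ in the label $-\sigma$ and $-u_t/2+O(M_t)$ in the label $\sigma$. By (3), $b_t$ and $e_{-\sigma}$ rise by $u_t/4+O(M_t)$, and $a_t$ falls by the same amount. Adding the two steps gives the stated levels. The two reservoirs exchange roles in the next stage, which gives (4). $\square$

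### 4.3 Proof of Theorem 2

For $t>2n$ define $L_{t+n}=u_t/4$. We show by induction that Lemma 3 applies at every stage. Assume that it has applied before stage $t$. Each statement below concerns only quantities determined by that time.

**Growth of the reservoirs.** Put $\varepsilon_s=M_s/u_s$. Without its error terms, (4) sends the ratio $z=v_s/u_s$ to $3/(4z+2)$. This map sends $[0.6,0.7]$ into $[0.62,0.69]$, and the initial ratio is $\nu+o(1)$. So, as long as the $\varepsilon_s$ are below a small absolute constant,
$$0.6\le v_s/u_s\le0.7,\qquad 1.09\le u_{s+1}/u_s\le1.21. \tag{5}$$
In particular, $u_s\ge\frac12\eta X\cdot1.09^{s-1}$. The definition of the planned levels then gives
$$\varepsilon_s=o(1)\quad(s\le t_0-2),\qquad \varepsilon_s\le\frac8\eta\,\mu^{-t_0}\,0.99^{\,s}\quad(t_0-1\le s\le3n-2). \tag{6}$$
By choosing $t_0$ and then $n_0$, we make the sum of these bounds as small as we wish.

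The linear part of (4) has nonnegative entries and maps $(1,\nu)$ to $\lambda(1,\nu)$. The error terms multiply each coordinate by $1+O(\varepsilon_s)$. Hence, for $s\le2n$,
$$u_s=(1\pm\eta)\,2\beta_s,\qquad\text{and the riders of }A_s\text{ rise by }(1\pm\eta)\beta_s. \tag{7}$$

By (7), $L_{3n+1}=\Omega(X\mu^{4n})$, which exceeds $\mu L_{3n}$. Together with (5), this shows that
$$L_{s+1}\ge\mu L_s\qquad(s>t_0). \tag{8}$$
For $s\ge3n-1$ we therefore have $M_s\le3L_{s+2}\le u_{s+2-n}$, so
$$\varepsilon_s\le1.09^{\,2-n}. \tag{9}$$
The bounds (6) and (9) for $s=t$ use only $u_1,\dots,u_t$. They give (d) and extend (5) by one stage.

**Positions of the waiting groups.** The waiting groups are those with indices $t\le s\le\max(3n,t+n-1)$. Put $\Delta_s=0$ for $s\le t_0+1$, and $\Delta_s=L_{s-1}/1000$ otherwise.

Call a waiting type *ready* if all its positioning rides have taken place. A ready type of group $s$ lies within $\Delta_s$ of $L_s$:

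- For $s\le t_0+1$, it started at $L_s$ and has not moved.
- For $t_0+2\le s\le3n$, all its positioning rides occur in stages up to $2n$. By Lemma 2 and (7), its distance from $L_s$ is at most $5\eta L_s\le\Delta_s$.
- For $s>3n$, it has not moved since stage $s-n$. By Lemma 3, its distance from $L_s$ is $O(L_{s-n+2})$. By (8), this is at most $\Delta_s$.

By Lemma 2(3), groups $t,t+1,t+2$ are ready, and none of their types rides in $A_t$. So (a) holds with $\Delta=\Delta_{t+2}$.

For $t<t_0$ we have $\Delta=0$, and both gaps in (b) are at least $\ln R>30$. For $t\ge t_0$ we have $\Delta=L_{t+1}/1000$, and both gaps are at least $0.06L_{t+1}$. Since $L_{t+1}\ge X$ is large, (b) holds.

**The remaining mass.** Fix a label. There are three kinds of types outside groups $t,t+1,t+2$.

1. *Ready types of a group $s\ge t+3$.* Their levels are at least $L_s-\Delta_s\ge L_{t+2}+30(s-t-2)$. Their total mass is at most $e^{-L_{t+2}}$.

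2. *Waiting types that are not ready.* There are at most $6n$ of these. We claim that each has level at least $X+L_{t+2}$, so that their total mass is at most $6e^{-L_{t+2}}$. For $t\le t_0-2$ this holds because $L_{t+2}<0$.

   For $t\ge t_0-1$, let $s$ be the group of the type. It has a ride still to come, so $\beta_t\le L_s$. By Lemma 2(1), it has already taken a ride whose planned step lies in $[\eta\beta_t/2,\eta\beta_t]$. That ride raised it by at least $\eta\beta_t/3$, which exceeds $L_{t+2}$ when $t_0$ is large.

3. *Retired types and the reservoir.* A type of a group $s\le\min(t-1,2n)$ left its own stage at level at least $0.24u_s$. It has since ridden in every fourth stage $s'$, rising by at least $0.49u_{s'}$ each time. By (5), its level is at least $u_t/10$, and so is that of the reservoir. The total mass is at most $3te^{-u_t/10}\le e^{-L_{t+2}}$.

This proves (c) and completes the induction. Every selected cell and its complement contain both labels, so the run is finite.

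**The margin.** Let $T\ge2n$ and $t=\lceil T/2\rceil$. After round $T$, group $t+1$ contains a positive and a negative type with levels at most $2M_t$. The bias cancels in the average of their two values of $yF_T$. So, for every bias,
$$\min_iy_iF_T(\boldsymbol x_i)\le2M_t .$$
The level of $e_{\sigma_t}$ has risen since the start by at least $v_t-\eta X\ge u_t/2$. Hence $\|\boldsymbol w\|_1=\frac12\sum_C|\omega_C|\ge u_t/4$. By (6) and (9),
$$\mathrm{mg}(F_T)\le8\varepsilon_t\le0.99^{\,n}.\qquad\square$$

## 5 Smoothed Coefficients

Following [10], replace the coefficient in Figure 1 by
$$\frac12\ln\frac{W_++\xi}{W_-+\xi},$$
and keep the $Z$ rule. Part (i) of the next theorem is a direct consequence of the estimates in [10]. Part (ii) shows that its dependence on $\xi$ is optimal.

**Theorem 3.** *Smoothed InfoBoost with the $Z$ rule has the following properties.*

*(i) If the target is in $LTF_N(\rho,\delta)$ and $0<\xi\le(\rho^2/32)^2$, then*
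$$\liminf_{T\to\infty}\mathrm{mg}(F_T)\ge\frac{\rho^2}{8\ln(1+1/\xi)}.$$

*(ii) Let $1\le r\le k/2$, and let $\xi>0$ be below a suitable absolute constant. There is a multiset of $O(k/\sqrt\xi)$ examples, labeled by the $r$-of-$k$ function, on which $\mathrm{mg}(F_T)\le21/\ln(1/\xi)$ for every $T\ge1$.*

Repeating the whole sample does not change the run. So, for fixed $k$, part (ii) covers the choice $\xi=\Theta(1/m)$.

*Proof of (i).* Under any distribution, a literal or the constant hypothesis has correlation at least $\rho/2$ with the label. In either case, the Cauchy–Schwarz inequality gives a literal with $Z\le\sqrt{1-\rho^2/4}$.

A smoothed round multiplies the exponential loss by at most
$$\sum_{\text{cells}}\Big(\sqrt{W_+(W_-+\xi)}+\sqrt{W_-(W_++\xi)}\Big)\le Z+2\sqrt\xi\le1-\rho^2/16 .$$
It increases $\|\boldsymbol w\|_1$ by at most $\frac12\ln(1+1/\xi)$. The claim follows as in (1).

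*Proof of (ii).* Let $K=\lfloor\ln(1/\xi)/20\rfloor$, and define $\theta\in(0,1)$ by
$$\theta^{2K}=2\xi(\theta+\theta^2+\dots+\theta^{K-1}).$$
Then $\theta\to e^{-10}$ as $\xi\to0$.

Take $K$ positive types with multiplicities $z_t=\lceil10\,\theta^{t-K}\rceil$ for $1\le t\le K$. Take one negative type with multiplicity $\sum_tz_t$. Assign the first $k$ variables as in Section 4.1, and add an indicator variable for each positive type. The sample has size $O(k/\sqrt\xi)$.

It suffices to show that only the indicators are selected. In that case, some indicator has coefficient at most $\|\boldsymbol w\|_1/K$ in absolute value. The values of $F_T$ on its type and on the negative type then differ by at most $2\|\boldsymbol w\|_1/K$, so $\mathrm{mg}(F_T)\le1/K$.

We show that the indicators are selected cyclically. Scale the positive weights so that those outside the selected cell do not change. Denote them before round $t$ by $z_t,\dots,z_{t+K-1}$, where $z_s$ belongs to type $s\bmod K$. Put $\psi_s=\ln(z_s/\theta^s)$, and let $o_t$ be the largest minus the smallest of $\psi_t,\dots,\psi_{t+K-1}$.

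We maintain that $o_t\le1$ and that the negative type has weight $1/2+O(\sqrt\xi)$. Initially $o_1\le0.1$, and the distribution is balanced.

*One round.* Put $V_t=z_{t+1}+\dots+z_{t+K-1}$. If $o_t\le1$, then $\theta/e\le V_t/z_t\le2e\theta$. The expression for $Z$ in (2) is then below $0.02$ for the indicator of type $t$, and at least $1/2$ for every other variable. So this indicator is selected.

Let $a$, $b$ and $c$ be the $D_t$-weights of the selected type, the other positive types, and the negative type. All three are bounded below by absolute constants. Before normalization, the update changes them to
$$O(\sqrt\xi),\qquad \sqrt{bc}\,(1+O(\xi)),\qquad \sqrt{bc}\,(1+O(\xi)).$$
So the negative weight is again $1/2+O(\sqrt\xi)$, with a constant that does not accumulate. Since $b/a=V_t/z_t$,
$$z_{t+K}=z_t\sqrt{\frac{\xi(b+\xi)}{(a+\xi)(c+\xi)}}=\sqrt{2\xi z_tV_t}\,\big(1+O(\sqrt\xi)\big).$$
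With $\pi_j=\theta^j/(\theta+\dots+\theta^{K-1})$, this reads
$$\psi_{t+K}=\frac12\psi_t+\frac12\ln\sum_{j=1}^{K-1}\pi_je^{\psi_{t+j}}+O(\sqrt\xi).$$

By the mean value theorem, the logarithm is a convex combination of $\psi_{t+1},\dots,\psi_{t+K-1}$. Its coefficient on $\psi_{t+1}$ is at least $1/2$, because $\pi_1\ge0.99$ and $o_t\le1$. Thus, up to $O(\sqrt\xi)$, the value $\psi_{t+K}$ is a convex combination of the previous $K$ values. The coefficients on $\psi_t$ and $\psi_{t+1}$ are each at least $1/4$.

*Many rounds.* Suppose that $o_t\le1/2$. During the next $K^2$ rounds the oscillation stays at most $o_t+O(K^2\sqrt\xi)\le1$, so the preceding argument continues to apply.

Expand each $\psi_{t+K^2+i}$, $0\le i<K$, in terms of $\psi_t,\dots,\psi_{t+K-1}$. Its index can be reduced to $t+K-1$ by $K$ jumps, each of length $K$ or $K-1$. So each of these expansions has coefficient at least $4^{-K}$ on the same value $\psi_{t+K-1}$. Since $\sqrt\xi\le e^{-10K}$,
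$$o_{t+K^2}\le(1-4^{-K})\,o_t+O(K^2\sqrt\xi)\le\tfrac12 .$$
The invariant therefore holds in every round. $\square$
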